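# Bivariate LiNGAM: Causal Direction Identification without the Skitovich–Darmois Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem behind the GaussDetect-LiNGAM method of Ding and Zhang: a nondegenerate linear model with independent noise can be reversed exactly when the cause and the noise are both Gaussian. No density or moment is assumed. A covariance of bounded functions shows that the product of the two slopes lies between 0 and 1. Gaussianity then follows by exponentiating one quadratic identity, taking expectations, and differentiating the logarithm twice. The proof uses no characteristic functions, finite differences or tail estimates. We also deduce the equivalence of the Gaussianity and independence hypotheses, with a necessary correction to its original statement.

## 1 Introduction

Deciding which of two observed variables causes the other is a basic problem of causal inference. The Linear Non-Gaussian Acyclic Model (LiNGAM) solves it through an asymmetry: outside the Gaussian case, the residual is independent of the regressor in only one direction (Shimizu et al., 2006). Ding and Zhang (2025, Theorem 4.2) use this asymmetry to replace Gaussianity tests by independence tests.

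Their proof leaves the difficult step to the theorem of Darmois (1953) and Skitovich (1953), whose two-variable case goes back to Kac (1939) and Bernstein (1941). The classical proof takes finite differences of logarithms of characteristic functions; see Feller (1971) and Forré (2026). Even for two variables, it must handle complex logarithms, solve a functional equation among continuous functions, and either exclude zeros or extend a local formula to the whole line. Another route first obtains moments from tail estimates (Bryc, 1995). The short proof of Ryu and Kim (2022) assumes finite variances and invokes the equality case of the entropy power inequality.

The closest arguments use differentiation. When log-densities are smooth, two derivatives suffice (see Hyvärinen et al., 2023). Buchholz et al. (2022, Appendix D) obtain smoothness by adding Gaussian noise, which they remove afterwards by the Fourier transform. In our setting the added noise would have to satisfy both the forward and the reverse model. Such noise exists only when the slopes satisfy $0<ab<1$. This is immediate with finite variances but needs proof without them.

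This paper proves $0<ab<1$ directly and then obtains a smooth, real, globally valid equation from a single expectation. The ingredients have precedents:

- Lemma 4.1 is Chebyshev's covariance argument, as used for regression dependence by Lehmann (1966).
- Kawata and Sakamoto (1949) put a Gaussian factor inside a transform to avoid moment assumptions, in their study of the sample mean and variance.
- Todros and Hero (2013) recognize a Gaussian law from its variances under exponential reweighting.

The contribution is their combination into a complete elementary proof, with no auxiliary noise and no separate regularity argument.

## 2 Notation

All random variables are real, and $A\perp B$ denotes independence. A variable is *nonconstant* if its law is not a point mass.

**Definition 2.1 (Bivariate linear models).** Given $X,Y$ and real numbers $a,b$, define the residuals by
$$Y=aX+\epsilon_Y,\qquad X=bY+\epsilon_X .$$
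The *forward model* holds if $X\perp\epsilon_Y$. The *reverse model* holds if $Y\perp\epsilon_X$.

We use two textbook facts (Billingsley, 1995).

- **(F1)** Two jointly Gaussian variables are independent if and only if they are uncorrelated.
- **(F2)** If $\nu$ is a finite measure on $\mathbb R$ and $\int e^{su}\,\nu(du)$ is finite for all real $s$, then this function of $s$ determines $\nu$ and can be differentiated under the integral any number of times.

## 3 Problem Formulation

Suppose that the forward model holds. The main problem is to determine when the reverse model holds too. We assume that $a\ne0$ and that $X,\epsilon_Y$ are nonconstant. Ding and Zhang leave these conditions implicit, and Section 6 shows that none can be dropped.

A second problem concerns four null hypotheses:
$$IT_1:\ Y\perp\epsilon_X,\qquad GT_1:\ \epsilon_Y\text{ is centered Gaussian},$$
$$IT_2:\ X\perp\epsilon_Y,\qquad GT_2:\ \epsilon_X\text{ is centered Gaussian}.$$
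For a hypothesis $H$, the *population decision* $\varphi_H$ is $1$ if $H$ is true and $0$ otherwise.

Theorem 4.3 of Ding and Zhang asserts that tests of $IT_i$ and $GT_i$ agree on every sample. Its proof treats each test outcome as the population decision. The assertion is false as written (Section 6), so we determine exactly when the population decisions agree.

## 4 Equivalence of Gaussianity and Independence in the LiNGAM

The sign of a slope can be read from a covariance that always exists.

**Lemma 4.1.** *If $A\perp B$, $A$ is nonconstant and $k\in\mathbb R$, then $\operatorname{Cov}(\arctan A,\ \arctan(kA+B))$ has the same sign as $k$.*

*Proof.* The function $m(x)=\mathbb E\arctan(kx+B)$ is strictly increasing, constant or strictly decreasing according as $k>0$, $k=0$ or $k<0$. Let $A'$ be an independent copy of $A$. Since $A\perp B$, the covariance equals
$$\operatorname{Cov}(\arctan A,\,m(A))=\tfrac12\,\mathbb E\big[(\arctan A-\arctan A')(m(A)-m(A'))\big].$$
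The integrand has the sign of $k$ on the event $A\neq A'$, which has positive probability, and vanishes elsewhere. ∎

**Theorem 4.2.** *Let $a\neq0$ and $b\in\mathbb R$, and let $X$ and $\epsilon_Y$ be independent and nonconstant. Then $Y\perp\epsilon_X$ if and only if $X$ and $\epsilon_Y$ are Gaussian and $b$ is the regression coefficient $\operatorname{Cov}(X,Y)/\operatorname{Var}Y$.*

*Proof.* **Sufficiency.** If $X$ and $\epsilon_Y$ are Gaussian, then $(Y,\epsilon_X)$ is jointly Gaussian, with covariance $\operatorname{Cov}(X,Y)-b\operatorname{Var}Y$. By (F1), independence holds for the stated $b$ and for no other.

**Necessity.** Suppose $Y\perp\epsilon_X$. Only Gaussianity remains to be proved. Put
$$U=aX,\quad V=\epsilon_Y,\quad Z=a\epsilon_X,\quad p=ab,\quad q=1-p .$$
Then $U\perp V$, $Y\perp Z$, and
$$Y=U+V,\qquad U=pY+Z,\qquad V=qY-Z. \tag{1}$$

Lemma 4.1 applied to $Y=U+V$ gives $\operatorname{Cov}(\arctan U,\arctan Y)>0$. In particular $Y$ is nonconstant, and the lemma applied to $U=pY+Z$ gives $p>0$. The same argument with $V$ in place of $U$ gives $q>0$.

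By (1) and $p+q=1$, for all real $s,t$,
$$\big[sU-qU^2\big]+\big[tV-pV^2\big]=\big[(ps+qt)Y-pqY^2\big]+\big[(s-t)Z-Z^2\big]. \tag{2}$$
On each side the two brackets are independent. Applying $\log\mathbb E\exp$ therefore gives
$$K(s)+L(t)=M(ps+qt)+N(s-t), \tag{3}$$
where
$$K(r)=\log\mathbb E\,e^{rU-qU^2},\qquad L(r)=\log\mathbb E\,e^{rV-pV^2},$$
$$M(r)=\log\mathbb E\,e^{rY-pqY^2},\qquad N(r)=\log\mathbb E\,e^{rZ-Z^2}.$$
Since $p,q>0$, each integrand is positive and bounded for fixed $r$. By (F2), all four functions are smooth on $\mathbb R$.

The operator $(\partial_s+\partial_t)(q\,\partial_s-p\,\partial_t)$ annihilates the right side of (3). Hence
$$qK''(s)=pL''(t)\qquad\text{for all }s,t,$$
so $K''$ and $L''$ are constant.

Let $P_U$ be the law of $U$. The probability measure $\nu(du)=e^{-K(0)-qu^2}P_U(du)$ thus has moment generating function
$$e^{K(s)-K(0)}=e^{\mu s+cs^2/2}$$
for some constants $\mu,c$. Here $c$ is the variance of $\nu$, which is positive because $U$ is nonconstant. By (F2), $\nu=\mathcal N(\mu,c)$.

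It follows that $P_U(du)=e^{K(0)+qu^2}\nu(du)$ has a density $e^{\alpha u^2+\beta u+\gamma}$ on $\mathbb R$. Integrability forces $\alpha<0$, so $U=aX$ is Gaussian. The same argument with $L$ and $p$ shows that $V=\epsilon_Y$ is Gaussian. ∎

Equation (3) has the same shape as the classical equation for log-characteristic functions. The quadratic terms in (2) preserve that shape while making every function real, smooth and defined everywhere. This removes the three technical steps of the classical proof listed in the introduction.

The link with the smoothing argument is that $K(2qx)-qx^2$ is, up to a constant, the log-density of $U$ plus independent $\mathcal N(0,1/(2q))$ noise. If variances are finite and the slopes are regression coefficients, even Lemma 4.1 can be omitted, since then $p=\operatorname{Corr}(X,Y)^2\in(0,1)$.

We now turn to the four hypotheses.

**Theorem 4.3.** *Let $X,Y$ be centered, with finite positive variances and correlation $\rho$ satisfying $0<|\rho|<1$. Let $a,b$ be the regression coefficients. Under the forward model,*
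$$\varphi_{IT_1}=\varphi_{GT_1}\cdot\mathbf 1\{X\text{ is Gaussian}\}=\varphi_{GT_1}\,\varphi_{GT_2}. \tag{4}$$
*Thus $\varphi_{IT_1}=\varphi_{GT_1}$ fails exactly when $\epsilon_Y$ is Gaussian and $X$ is not. Under the reverse model, the same statements hold with $X,Y$ and the indices $1,2$ interchanged.*

*Proof.* The assumptions give $a\ne0$ and make $X,\epsilon_Y$ nonconstant, so the first equality is Theorem 4.2. For the second, we may assume $\epsilon_Y\sim\mathcal N(0,\sigma^2)$, since otherwise both sides vanish. We have $\epsilon_X=qX-b\epsilon_Y$ with $q=1-\rho^2>0$. Hence, as an identity in $(0,\infty]$,
$$\mathbb E\,e^{t\epsilon_X}=e^{b^2\sigma^2t^2/2}\;\mathbb E\,e^{tqX}.$$
By (F2), $\epsilon_X$ is Gaussian if and only if $X$ is. The reverse case follows by symmetry. ∎

In particular, among forward models with a Gaussian cause, $IT_1$ and $GT_1$ describe the same set of distributions. Within this class, any test of one is a test of the other, with the same size and power at every sample size. The experiments of Ding and Zhang all use a Gaussian cause.

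## 5 Algorithms

GaussDetect-LiNGAM fits both regressions and tests only $IT_1$ and $IT_2$, so the correction in Theorem 4.3 leaves the procedure unchanged. Under the moment and correlation assumptions of that theorem, its population outcomes $(\varphi_{IT_1},\varphi_{IT_2})$ have the following meanings.

- **$(0,1)$:** only the forward model holds, and the output is $X\to Y$.
- **$(1,0)$:** only the reverse model holds, and the output is $Y\to X$.
- **$(1,1)$:** both models hold, and $(X,Y)$ is jointly Gaussian by Theorem 4.2.
- **$(0,0)$:** neither model holds.

If one of the two models generates the data, the population procedure therefore finds its direction whenever the cause or the noise is non-Gaussian.

## 6 Examples

### 6.1 The hypotheses of Theorem 4.2

In each case below one hypothesis is dropped, and $Y\perp\epsilon_X$ holds although the Gaussian conclusion fails.

1. *Zero slope.* Take $X,Y$ independent and uniform, with $a=b=0$.
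2. *Constant noise.* Take $Y=X$ uniform and $a=b=1$, so that $\epsilon_X=0$.
3. *Constant cause.* Take $X=0$, $Y$ uniform, $a=1$ and $b=0$, so that $\epsilon_X=0$.
4. *No forward independence.* Take $Y,\epsilon_X$ independent and uniform, and $X=Y+\epsilon_X$.

The last case shows that $X\perp\epsilon_Y$ must be assumed, as it is in the problem formulation of Ding and Zhang. It does not follow from $Y\perp\epsilon_X$.

### 6.2 Agreement on every sample

Let $X$ be uniform on $[-1,1]$, let $\epsilon_Y\sim\mathcal N(0,1)$ be independent of $X$, and put $Y=2X+\epsilon_Y$. Then $GT_1$ is true, while $IT_1$ is false by Theorem 4.2.

A consistent test of $IT_1$ rejects with probability tending to one. A test of $GT_1$ with asymptotic level $\delta<1$ rejects with probability at most $\delta+o(1)$. The two disagree with probability at least $1-\delta-o(1)$, so no such pair of tests agrees on every sample.

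## 7 Conclusion

Identifiability of the bivariate LiNGAM follows, for arbitrary nonconstant cause and noise, from the sign of a bounded covariance and the identity (2). The only analytic tool is the smoothness and uniqueness of moment generating functions. Equation (4) gives the exact relation between the independence and Gaussianity hypotheses.
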